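# Sharp Bounds on Reserves in Multistate Models Subject to Monotone Reporting, With Application to Disability Insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer must value its policies from the events reported so far. Buchardt, Furrer and Sandqvist have shown how to estimate the hazards of a multistate model and the delay distribution of each event when events are reported in the order in which they occur. We ask what these quantities determine about reserves. For general multistate models, we find the exact range of the reserve of a policy given its reported history. The endpoints are obtained from a recursion over time intervals, and they are attained by reporting mechanisms that the available data cannot distinguish from the true one. If the last reported event has a strictly increasing delay distribution function, the range is a single point only when no risk remains. We also construct two mechanisms that make the outstanding liability smallest and largest in convex order at all valuation dates simultaneously.

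We apply the bounds to published estimates for a Danish disability portfolio. For a representative open claim, the reactivation hazard suggests 17.1 further years of benefits, while every value between 9.8 and 24.5 years is consistent with that hazard and the fitted delays.

## 1. Introduction

Disability benefits can run for decades, and claims often reach the insurer months after onset. The reserve for a policy is therefore the expected value of its benefits given an incomplete record. Multistate hazards describe the events that generate the benefits, and delay distributions describe how quickly each event enters the record.

Buchardt, Furrer and Sandqvist (2023), henceforth BFS, estimate both under the assumption of *monotone reporting*: the events of an individual are reported in chronological order. They specify the distribution of each delay given the history up to the event concerned. The dependence between a delay and later events is left open, and it plays no role in their likelihood.

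It does play a role in the reserve. A disability that has already been reported may be more likely, or less likely, to be permanent than one that has not. The dependence is also not arbitrary, since a report of a later event forces a report of all earlier ones. In this paper, we determine exactly which reserves are consistent with given hazards, given delay distributions, and monotone reporting.

### 1.1. Relevant literature

Sandqvist (2023) derives explicit disability reserves under reporting and adjudication delays. He points out that this requires conditional independence assumptions that BFS do not need for estimation. We describe what can be said about reporting delays without such assumptions. Other forms of ambiguity in reserving have been studied recently. Desmettre and Hornung (2026) obtain best- and worst-case reserves under uncertain transition rates, and Van Oirbeek (2026) considers what aggregate paid triangles identify.

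The closest mathematical results concern two random variables with given marginals that are ordered almost surely. Arnold, Molchanov and Ziegel (2020, Theorem 6) give sharp bounds on their joint distribution function. Nutz and Wang (2022) develop the extremal coupling as *directional optimal transport*; see also Rogers (1999) and Côté and Wang (2026). These results cover a single reporting delay bounded by a promptly reported sojourn time. In our problem, the number of ordered variables is random, the distribution of each is prescribed conditionally on a growing history, and the objective depends on the whole history. We know of no earlier sharp bounds in this setting.

Several tools that we use are classical. The existence of increasing processes with stochastically ordered marginals goes back to Strassen (1965) and Kamae and Krengel (1978). Flows and cuts in time-expanded networks are due to Ford and Fulkerson (1962), and Megiddo (1974) showed that a flow in a finite network can be maximal for nested sets of sinks simultaneously. The passage from joint distribution functions to convex order follows Tchen (1980).

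### 1.2. Model considerations

We treat the hazards and delay distributions as known at all times, including the future, and return to estimation in Section 5. We leave out censoring, truncation, and adjudication. The reserve conditions on the covariates and on the dates and types of the reported events. Any reserve that also conditions on the realized delays averages to this one.

One might hope to close the model by assuming that each delay is independent of later events given the history so far. Under monotone reporting, this forces the probability of having been reported by a given date to be nonincreasing along almost every path. That is impossible if a promptly reported event can closely follow a delayed one, as BFS observe for deaths in their Supplement C. In the standard disability model, some dependence on the future is thus unavoidable.

### 1.3. Our contribution

Our main result, Theorem 1, gives the sharp range of the conditional distribution of the benefits, and hence of the reserve, for each reported history. It allows recurrent transitions, any number of delayed events, and arbitrary dependence on the history. The main step is to show that a minimum cut problem over arbitrary sets of times reduces to a recursion over intervals. Theorem 2 shows that the range is nondegenerate for essentially every risky claim whose last event is subject to delay. Theorem 3 gives the extremes of the outstanding liability in convex order, and Theorem 4 shows that the endpoints can be estimated at the rate of the model parameters.

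Section 2 describes the motivating problem and Section 3 the model. The bounds are stated in Section 4 and their estimation is treated in Section 5. Section 6 solves an example with recurrent claims, and Section 7 uses the estimates of BFS. The proofs are in Sections A–E of the Supplementary material.

## 2. Motivating Insurance Application

Consider the model of BFS with states active, disabled, reactivated, and dead. Disabilities are reported with a delay, and all other transitions are reported at once. Among the insured who became disabled six months ago, the hazards and the delay distribution determine how many have an open claim and how many are still unknown to the insurer. They also determine how many will never reactivate.

They do not determine how the permanent cases are divided between the open and the unknown claims. This division affects the value of the claims in payment, which matters whenever those claims are reported on, reinsured, or transferred separately. It also affects the variability of the unreported liability. The admissible divisions depend on the delay distribution beyond the valuation date, because every unknown claim has to be reported no later than it ends. With several delayed events per policy, such constraints interact along the entire future history.

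## 3. Model Specification

A *history* is a vector $h=(x;t_1,y_1,\dots,t_m,y_m)$ of baseline covariates, jump times $0=t_0<t_1<\dots<t_m$, and marks in a finite state space. The initial state $y_0$ is part of $x$. We write $|h|=m$, let $h^-$ be $h$ with its last event removed, and let $\mathbb H_m$ be the set of histories of length $m$, with union $\mathbb H$. All sets and functions are Borel.

The complete history of a policy is $\mathbf J^*$, its length is $N$, and $\mathbf J^*_m$ is its initial segment of length $m\le N$. The hazards $\mu^*_{jk}$ enter through the kernel of the next event,
$$
Kf(h)=\sum_{k}\int_{t_m}^\infty \exp\Big\{-\int_{t_m}^t\sum_{l}\mu^*_{y_ml}(s;h)\,ds\Big\}\,\mu^*_{y_mk}(t;h)\,f(h,t,k)\,dt .
$$
For functions with further arguments, $K$ acts on the history. The probability of no further event is $\kappa=1-K1$.

**Assumption 1.** $C=\sum_{k\ge0}\sup_hK^k1(h)<\infty$.

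This holds if the number of jumps is bounded, and also if the hazards are bounded and vanish after a finite horizon. The measure $\Gamma(dh)=\sum_m\mathbb P(N\ge m,\mathbf J^*_m\in dh)$ is then finite, and
$$
\int\phi\,Kf\,d\Gamma=\int_{|h|\ge1}\phi(h^-)f(h)\,\Gamma(dh). \tag{1}
$$
"Almost every history" refers to $\Gamma$.

Let $\mathrm{pr}_U(\cdot\,;h)$ be the distribution function of the finite, nonnegative delay of the last event in $h$. For calendar times $r\in[0,\infty]$, put $F(h,r)=\mathrm{pr}_U(r-t_m;h)$, with $F(h,r)=1$ if $|h|=0$. A *mechanism* is a joint law $Q$ of $\mathbf J^*$ and reporting times $0=R_0\le R_1\le\dots\le R_N<\infty$ under which $\mathbf J^*$ has its given law and
$$
Q(R_m\le r\mid \mathbf J^*_m=h)=F(h,r). \tag{2}
$$
This is the model of BFS. We set $R_{N+1}=\infty$. The *reported history* is $\mathbf H_r=\mathbf J^*_m$ for $R_m\le r<R_{m+1}$, and $\mathbf H_\infty=\mathbf J^*$. At the time of analysis $\eta\in(0,\infty)$, the *data* are $(\mathbf H_r)_{r\le\eta}$, which include the delays of all reported events. Define
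$$
a(h,r)=F(h,r)-KF(h,r),
$$
so that $a(h,\infty)=\kappa(h)$.

**Lemma 1.** *Under every mechanism, $\mathbf H_r$ has law $a(h,r)\Gamma(dh)$. A mechanism exists if and only if $a(\cdot,r)\ge0$ almost everywhere for every $r$.*

Hazards and delay distributions therefore cannot be specified separately. The following assumption is necessary up to null sets, and we impose it together with Assumption 1 throughout.

**Assumption 2.** $a\ge0$.

Finally, let $B=B(\mathbf J^*)\ge0$ be the total discounted benefits of the policy, with $\mathbb EB<\infty$. The *reserve*, before deduction of payments already made, is
$$
V_Q(h)=\mathbb E_Q(B\mid\mathbf H_\eta=h).
$$
Its average over all policies is $\mathbb EB$ for every mechanism.

## 4. Sharp Bounds

### 4.1. General considerations

Fix a countable dense set $\mathbb D\subset[0,\infty]$ containing $0$, $\eta$, and $\infty$. The time arguments in (3), (4), and (7) range over $\mathbb D$, which makes all infima measurable. For a set $G\subset\mathbb H$ of complete histories, let
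$$
a_G(h,s)=a(h,s)\quad(s<\infty),\qquad a_G(h,\infty)=\kappa(h)1_G(h).
$$
For $r\le r'$, define $W_G$ by
$$
W_G(h;r,r')=\min\Big[F(h,r')-F(h,r),\ \inf_{r\le s\le r'\le s'}\big\{F(h,s)-F(h,r)+a_G(h,s')+KW_G(h;s,s')\big\}\Big]. \tag{3}
$$
This equation has a unique bounded solution. Iteration from zero approximates it with error at most $K^k1$ after $k$ steps; see Section A.

The function $W_G$ bounds the probability that the last event of $h$ is reported in $(r,r']$ and the complete history lies in $G$. The three contributions in braces cover the possibilities that this event is reported by time $s$, that it is still the last reported event at time $s'$, and that the next event is reported in $(s,s']$. We put
$$
c_G(h)=\inf_{s\ge\eta}\big\{a_G(h,s)+KW_G(h;\eta,s)\big\}. \tag{4}
$$
Taking $s=\eta$ shows that $0\le c_G(h)\le a(h,\eta)$.

### 4.2. Individual reserves

Let $G_z=\{h:B(h)>z\}$. In this subsection, we consider histories with $a(h,\eta)>0$.

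**Theorem 1.**

*(i) Validity: For every mechanism $Q$, every $z$, and almost every $h$,*
$$
1-\frac{c_{G_z^c}(h)}{a(h,\eta)}\ \le\ Q(B>z\mid\mathbf H_\eta=h)\ \le\ \frac{c_{G_z}(h)}{a(h,\eta)}. \tag{5}
$$

*(ii) Sharpness: Let $m\ge0$ and let $Q_0$ be any mechanism. There is a mechanism that gives the data the same law as $Q_0$ and attains the upper bound in (5) for every $z$ and almost every $h\in\mathbb H_m$. The same holds for the lower bound.*

Mixtures of mechanisms are mechanisms. The possible values of the reserve therefore form exactly the interval with endpoints
$$
\underline V(h)=\int_0^\infty\Big\{1-\frac{c_{G_z^c}(h)}{a(h,\eta)}\Big\}dz,\qquad
\overline V(h)=\int_0^\infty\frac{c_{G_z}(h)}{a(h,\eta)}\,dz . \tag{6}
$$
By part (ii), knowing the full distribution of the data does not shorten this interval. Since one mechanism serves all $z$, the theorem also gives sharp bounds on conditional quantiles and stop-loss premiums. The next result describes when the interval collapses.

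**Theorem 2.** *For almost every $h$ such that $F(h,s)>F(h,\eta)$ for all $s>\eta$, either $\underline V(h)<\overline V(h)$, or the two bounds in (5) coincide and belong to $\{0,1\}$ for almost every $z$.*

In the second case, $B$ is almost surely constant given $\mathbf H_\eta=h$. The condition on $F$ holds whenever the last event has, for example, a Weibull or gamma delay. For such a claim, the model determines the reserve only if the benefits are already certain.

### 4.3. Outstanding liabilities

Let $\beta(h)$ be an amount booked for the reported history $h$, with $\beta(h^-)\le\beta(h)$. The *outstanding liability* at time $r$ is $O_r=B-\beta(\mathbf H_r)$, which we assume to be integrable. If $B=\beta$ is a sum of nonnegative lump sums, then $O_r$ is the total for the events not yet reported. Its mean is determined by the model, but its distribution need not be. Let $M_G$ be the unique bounded solution of
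$$
M_G(h,r)=\inf_{s\ge r}\big\{a_G(h,s)+KM_G(h,s)\big\}. \tag{7}
$$

**Theorem 3.** *There are mechanisms $Q^+$ and $Q^-$, depending on $B$ but not on $\beta$ or $r$, with the following properties.*

*(i) Reporting times: For every mechanism $Q$, all $m$, $z$, and $r\in\mathbb D$, and almost every $h\in\mathbb H_m$,*
$$
F(h,r)-M_{G_z^c}(h,r)\ \le\ Q(B>z,\,R_m\le r\mid\mathbf J^*_m=h)\ \le\ M_{G_z}(h,r),
$$
*with equality on the left for $Q^-$ and on the right for $Q^+$.*

*(ii) Convex order: For every mechanism $Q$, every $r\ge0$, and every convex $\psi$,*
$$
\mathbb E_{Q^+}\psi(O_r)\le\mathbb E_Q\psi(O_r)\le\mathbb E_{Q^-}\psi(O_r).
$$

Under $Q^+$, expensive policies report each of their events as early as the model allows, and under $Q^-$ as late as it allows. Part (i) says that no trade-off arises between different events, dates, or benefit levels. In particular, $Q^-$ maximizes the variance and the expected shortfall of the outstanding liability at every valuation date.

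## 5. Asymptotic Properties

Let $(\hat K,\hat F)$ be a fitted model satisfying Assumption 1. It may violate Assumption 2, so we compute the plug-in bounds with $\hat a=(\hat F-\hat K\hat F)^+$ and the convention $0/0=0$. Put
$$
\varepsilon=\sup_{h,r}|\hat F(h,r)-F(h,r)|+\sup_h\sup_{|f|\le1}|\hat Kf(h)-Kf(h)| .
$$

**Theorem 4.** *Suppose $B\le b$, and take the integrals in (6) over $[0,b]$. If $a(h,\eta)>0$, each plug-in endpoint differs from its true value by at most $6bC\varepsilon/a(h,\eta)$.*

In a parametric model where $\varepsilon$ is bounded by a constant times the parameter error, any $n^{1/2}$-consistent estimator thus gives $n^{1/2}$-consistent endpoints. This includes the two-step estimator under the conditions of Theorem 1(ii) of BFS. We do not claim asymptotic normality, since the infima may have several minimizers.

## 6. Recurrent Claims

Suppose claims arrive as a Poisson process with rate $\lambda$ during a coverage period $[0,\eta]$, where $\lambda\eta\le1$. Let every delay be exponential with the same rate $\lambda$, and let $B=N$. Assumption 2 holds because $F$ is nonincreasing along histories.

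Consider a history $h$ with $m\ge1$ claims, the last at time $\eta-u$. Write $\bar F=1-F$. For $r\ge\eta$, integration gives
$$
K^j\bar F(h,r)=\frac{(\lambda u)^j}{j!}\bar F(h,r),\qquad a(h,r)=e^{-\lambda u}-(1-\lambda u)\bar F(h,r).
$$
Thus $a(h,\cdot)$ is nondecreasing on $[\eta,\infty]$ and $a(h,\eta)=\lambda ue^{-\lambda u}$.

Take $G=\{N\ge m+k\}$ with $k\ge1$. The equations (3) with $r\ge\eta$ and $r'=\infty$ form a closed system. Since $(\lambda\eta)^j/j!\le1$, substitution shows that its solution on nonempty histories is $W_G(h';r,\infty)=K^{j}\bar F(h',r)$ with $j=(m+k-|h'|)^+$. Hence $c_G(h)=e^{-\lambda u}(\lambda u)^k/k!$, while $c_{G^c}(h)=a(h,\eta)$. Theorem 1 gives the sharp bounds
$$
0\le Q(N-m\ge k\mid\mathbf H_\eta=h)\le\frac{(\lambda u)^{k-1}}{k!},\qquad
0\le\mathbb E_Q(N-m\mid\mathbf H_\eta=h)\le\frac{e^{\lambda u}-1}{\lambda u}.
$$

For comparison, suppose all claims of a policy share one delay, independent of the claim process. Given $\mathbf H_\eta=h$, this delay is uniform on $[0,u]$, so the expected number of unreported claims is $\lambda u/2$. At $\lambda u=1/2$, this gives $0.25$, while the sharp range is $[0,1.30]$.

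## 7. Data Application

### 7.1. Model specification

We return to Section 2. Let $h$ consist of a single disability at time $\eta-u$. Let $\Phi$ be the distribution function of its delay and $\Psi$ that of its duration $D\in(0,\infty]$, so that $a(h,\eta)=\Phi(u)-\Psi(u)$. All later events are reported at once. For a longer history $h'$ with last jump time $t'$, substitution in (3) shows that $W_G(h';r,r')$ equals $1\{r<t'\le r'\}$ times the conditional probability of $G$ given $h'$. For $d\ge u$, the bounds (5) become
$$
\frac{\{\Phi(u)-\Psi(d)\}^+}{\Phi(u)-\Psi(u)}\ \le\ Q(D>d\mid\mathbf H_\eta=h)\ \le\ \frac{\inf_{u\le v\le d}\{\Phi(v)-\Psi(v)\}}{\Phi(u)-\Psi(u)}. \tag{8}
$$
Only one event is delayed here, and (8) also follows from Theorem 6 of Arnold, Molchanov and Ziegel (2020).

We use the rounded estimates in Section 7 and Supplement G of BFS, with time in years, and do not refit their data. Consider a woman who became disabled at age 40, half a year before $\eta=4.58$. We set mortality and interest to zero. Letting age and calendar time advance with the duration gives
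$$
\Psi(v)=1-\exp\{-0.672(1-e^{-1.177v})\},\qquad \Phi(v)=\big[1-\exp\{-(2.23v)^{1.05}\}\big]^{1.165}.
$$
Near zero, $\Phi(v)$ is of order $v^{1.22}$ and $\Psi(v)$ is of order $v$. By Lemma 1, the fitted pair is incompatible with monotone reporting at very short durations. We replace $\Phi$ by $\max(\Phi,\Psi)$, which leaves all values used below unchanged.

### 7.2. Empirical results

We have $\Phi(0.5)\approx0.632$, $\Psi(0.5)\approx0.258$, and $\Psi(\infty)\approx0.489$. The infimum in (8) is attained at $v=0.5$, where it is about $0.373$. Indeed, $\Phi'>0.5>\Psi'$ on $[0.5,0.7]$, and both $\Phi(0.7)-\Psi(1)$ and $\Phi(1)-\Psi(\infty)$ exceed $0.39$.

Table 1 compares the sharp bounds with the values obtained from the hazard alone by conditioning on $D>0.5$. The expected benefit period can lie about 43% above or below that value without any change in the hazard, the delay distribution, or the law of the data.

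*Table 1. An open claim with a duration of six months.*

| Quantity | Lower bound | Hazard alone | Upper bound |
|---|---|---|---|
| Probability of eventual reactivation | 0 | 0.31 | 0.62 |
| Expected further years of benefits before age 65 | 9.8 | 17.1 | 24.5 |

## 8. Closing Remarks

Under monotone reporting, hazards and delay distributions determine the laws of the complete and the reported history, but generally not their joint law. We have found the resulting range of every individual reserve and the extremes of the outstanding liability in convex order.

The extremal mechanisms need not be realistic, and further assumptions can narrow the bounds. For instance, one may learn the association between delay and duration from older claims and assume that it is stable over calendar time. The intervals in (6) show how much of a stated reserve depends on assumptions of that kind.

# Supplementary material

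## A. Recursions and Construction of Mechanisms

### A.1. The recursions

If $d,e\ge0$ are bounded, iteration and Assumption 1 give
$$
d\le e+Kd\quad\Longrightarrow\quad d\le\sum_{k\ge0}K^ke. \tag{9}
$$
By (1), $K$ respects null sets, so (9) also holds with both inequalities read almost everywhere.

Let $T$ be the map on the right of (3) or (7). With suprema taken over the time arguments,
$$
\sup(Tw-Tw')^+\le K\sup(w-w')^+ .
$$
Hence the iterates from zero converge uniformly to the unique bounded fixed point. It takes values in $[0,1]$, and the error after $k$ steps is at most $K^k1$. By (9), a bounded $w$ with $w\le Tw$ almost everywhere lies below the fixed point almost everywhere. The iteration also shows that the solutions for $G=G_z$ are jointly measurable in $(z,h)$.

Let $p_G=\sum_kK^k(\kappa1_G)$, the conditional probability that $\mathbf J^*\in G$ given an initial segment. Applying (9) with $e=\kappa1_{G\triangle G'}$ gives
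$$
\max\big(|W_G-W_{G'}|,\ |c_G-c_{G'}|,\ |M_G-M_{G'}|\big)\le p_{G\triangle G'}. \tag{10}
$$
Since $c_\emptyset=0$, we have $c_G\le p_G$, so $\overline V$ is finite almost everywhere.

### A.2. Construction of mechanisms

The following is a version of the classical existence theorem for increasing processes.

**Lemma 2.** *Let $r_0\ge0$, and let $\pi_m$, $m\ge0$, be finite measures on $\mathbb H_m\times[r_0,\infty)$ with total masses tending to zero. Suppose that $\pi_0$ is concentrated on $r=r_0$ and that, for all $E\subset\mathbb H_m$ and $r$,*
$$
\pi_{m+1}(\{h:h^-\in E\}\times[r_0,r])\le\pi_m(E\times[r_0,r]). \tag{11}
$$
*Then there is a finite measure $Q$ for a history $\mathbf J^*$ and times $r_0=R_0\le\dots\le R_N<\infty$ such that $Q\{N\ge m,(\mathbf J^*_m,R_m)\in\cdot\}=\pi_m$ for all $m$.*

*Proof.* Let $\pi_{m+1}^-$ be the image of $\pi_{m+1}$ under $(h,r)\mapsto(h^-,r)$. Let $\rho_m\ge0$ be the history marginal of $\pi_m$ minus that of $\pi^-_{m+1}$, and put $\sigma_m=\pi^-_{m+1}+\rho_m\otimes\delta_\infty$. The measures $\pi_m$ and $\sigma_m$ have the same history marginal. By (11), the conditional law of the time given the history is almost surely stochastically smaller under $\pi_m$. The conditional quantile coupling therefore gives a Markov kernel $L_m(h,s;dr)$ that carries $\sigma_m$ to $\pi_m$ and is concentrated on finite $r\le s$. On the exceptional null set, take it to be $\delta_{r_0}$.

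Draw $\mathbf J^*$ from $\sum_m\rho_m$, set $R_{N+1}=\infty$, and draw $R_m$ from $L_m(\mathbf J^*_m,R_{m+1};\cdot)$ for $m=N,\dots,0$. Let $\tilde\pi_m$ be the resulting law of $(\mathbf J^*_m,R_m)$ on $\{N\ge m\}$. Both $(\pi_m)$ and $(\tilde\pi_m)$ satisfy the recursion $\pi_m=(\pi^-_{m+1}+\rho_m\otimes\delta_\infty)L_m$. In total variation, $\|\pi_m-\tilde\pi_m\|\le\|\pi_l-\tilde\pi_l\|$ for $l\ge m$. The right side tends to zero, since $\|\tilde\pi_l\|=\sum_{k\ge l}\|\rho_k\|=\|\pi_l\|$. ∎

### A.3. Proof of Lemma 1

By monotone reporting and the tower property,
$$
Q(\mathbf H_r=h\mid\mathbf J^*_m=h)=Q(R_m\le r\mid\mathbf J^*_m=h)-Q(N>m,R_{m+1}\le r\mid\mathbf J^*_m=h)=a(h,r).
$$
This proves the first assertion and the necessity of $a\ge0$. Conversely, let $\pi_m(E\times[0,r])=\int_EF(h,r)\Gamma(dh)$. By (1), condition (11) is the inequality $a\ge0$. The measure from Lemma 2 gives $\mathbf J^*$ the law $\kappa\,d\Gamma$, which is its given law, and it satisfies (2). ∎

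## B. Proof of Theorem 1

### B.1. Validity

Fix $Q$ and $G$, and put
$$
w(h;r,r')=Q(\mathbf J^*\in G,\ r<R_m\le r'\mid\mathbf J^*_m=h).
$$
Clearly $w(h;r,r')\le F(h,r')-F(h,r)$. Let $r\le s\le r'\le s'$. On the event defining $w$, at least one of the following occurs:

1. $r<R_m\le s$;
2. $\mathbf H_{s'}=h$ and $\mathbf J^*\in G$;
3. $N>m$, $s<R_{m+1}\le s'$, and $\mathbf J^*\in G$.

Their conditional probabilities are at most $F(h,s)-F(h,r)$, $a_G(h,s')$, and $Kw(h;s,s')$. Thus $w\le Tw$, and Section A.1 gives
$$
w\le W_G\quad\text{almost everywhere}. \tag{12}
$$
If $\mathbf H_\eta=h$ and $s\ge\eta$, then either $\mathbf H_s=h$ or a next event is reported in $(\eta,s]$. Consequently,
$$
Q(\mathbf J^*\in G,\ \mathbf H_\eta\in dh)\le c_G(h)\,\Gamma(dh). \tag{13}
$$
Applying this to $G_z$ and $G_z^c$ and using Lemma 1 proves part (i).

### B.2. A minimum cut problem

Fix a grid $\eta=r_0<r_1<\dots<r_n=\infty$ in $\mathbb D$. Write $a_i=a(\cdot,r_i)$ and $\Delta_i=F(\cdot,r_i)-F(\cdot,r_{i-1})$, so that
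$$
a_i-a_{i-1}=\Delta_i-K\Delta_i. \tag{14}
$$
For $S\subset\{1,\dots,n\}$, a *block* is a maximal run of consecutive elements. Put
$$
\Delta(h,S)=\sum_{i\in S}\Delta_i(h),\qquad \partial(h,S)=\sum_{i\in S,\ i+1\notin S}a_G(h,r_i).
$$

**Lemma 3.** *For every $G$, every $m$, and every measurable assignment $h\mapsto S_h\subset\{1,\dots,n\}$,*
$$
\int_{\mathbb H_m}\big\{1(1\notin S_h)\,a_0(h)+\partial(h,S_h)\big\}\,d\Gamma+\int_{|h|>m}\big\{\Delta(h,S_{h^-}\setminus S_h)+\partial(h,S_h)\big\}\,d\Gamma\ \ge\ \int_{\mathbb H_m}c_G\,d\Gamma. \tag{15}
$$

*Proof.* As in Section A.1, there is a unique bounded solution $f\ge0$ of
$$
f(h,S)=\min_{S'}\big\{\Delta(h,S\setminus S')+\partial(h,S')+Kf(h,S')\big\}. \tag{16}
$$
It follows directly that $f$ is nondecreasing in $S$ and that $f(h,S\cup\{i\})\le f(h,S)+\Delta_i(h)$.

We first show that, for $I=\{p+1,\dots,q\}$ with $0\le p<q\le n$,
$$
f(h,I)\ge W_G(h;r_p,r_q). \tag{17}
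$$
Take a minimizer $S'$ in (16) for $S=I$. Delete its elements up to $p$ and its blocks that lie entirely above $q$. None of the three terms increases, so we may assume that $S'$ has no element up to $p$ and that all its blocks meet $I$. If $S'$ is empty, then $f(h,I)\ge\Delta(h,I)\ge W_G(h;r_p,r_q)$.

Otherwise, suppose that $i\in S'$, $i+1\notin S'$, and $i<q$. Add $i+1$ to $S'$. The first term in (16) decreases by $\Delta_{i+1}$. The second loses $a_i$, since $r_i<\infty$, and gains at most $a_{i+1}$. The third increases by at most $K\Delta_{i+1}$. By (14), the total change is at most zero. Repeating this step yields a minimizer $S'=\{p'+1,\dots,q'\}$ with $p\le p'<q\le q'$, so
$$
f(h,I)=F(h,r_{p'})-F(h,r_p)+a_G(h,r_{q'})+Kf(h,S').
$$
Comparison with (3) shows that $d(h)=\max_{p<q}\{W_G(h;r_p,r_q)-f(h,I)\}^+$ satisfies $d\le Kd$. By (9), $d=0$, which proves (17).

By (16), the second integrand in (15) is at least $f(h,S_{h^-})-Kf(h,S_h)$. By (1),
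$$
\int_{\mathbb H_l}Kf(h,S_h)\,d\Gamma=\int_{\mathbb H_{l+1}}f(h,S_{h^-})\,d\Gamma .
$$
Since $f$ is bounded and $\Gamma$ is finite, the sum over lengths telescopes. The left side of (15) is therefore at least
$$
\int_{\mathbb H_m}\big\{1(1\notin S_h)\,a_0(h)+\partial(h,S_h)+Kf(h,S_h)\big\}\,d\Gamma .
$$
If $1\notin S_h$, this integrand is at least $a_0(h)\ge c_G(h)$. Otherwise, let $\{1,\dots,q\}$ be the first block of $S_h$. By monotonicity of $f$ and (17), the integrand is at least $a_G(h,r_q)+KW_G(h;\eta,r_q)\ge c_G(h)$. ∎

### B.3. A maximal flow

Fix $m$ and a bounded function $\zeta\ge0$ on $\mathbb H$, and put
$$
v=\int_0^\infty\int_{\mathbb H_m}c_{\{\zeta>z\}}\,d\Gamma\,dz .
$$
Write $F_r=F(\cdot,r)$.

**Lemma 4.** *There are functions $0\le x_r\le1$ on $\mathbb H$, indexed by $r\in\mathbb D\cap[\eta,\infty]$, such that almost everywhere and for $r\le s$,*
$$
0\le x_s-x_r\le F_s-F_r,\qquad 0\le x_r-Kx_r\le a(\cdot,r),\qquad x_\eta-Kx_\eta=0\ \text{ outside }\mathbb H_m, \tag{18}
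$$
*and such that $\int\zeta\,(x_\infty-Kx_\infty)\,d\Gamma\ge v$.*

*Proof.* By Jensen's inequality and (1), $K$ is a contraction on $L^2(\Gamma)$. The set $\{0\le x\le1\}$ is weakly compact in that space. Each requirement of the lemma defines a closed subset of the product of these compact sets. It therefore suffices to meet the requirements on an arbitrary finite grid as in Section B.2.

Consider the weakly compact convex set of $(b,e)$ with
$$
0\le b_0\le1_{\mathbb H_m}a_0,\qquad 0\le b_i\le a_i,\qquad 0\le e_i\le\Delta_i\qquad(i=1,\dots,n).
$$
We maximize $\int\zeta b_n\,d\Gamma$ subject to $b_i-b_{i-1}=e_i-Ke_i$. The point zero is feasible, and the maximum is attained. For $\phi_1,\dots,\phi_n\in L^2(\Gamma)$, the Lagrangian is
$$
\int\zeta b_n\,d\Gamma-\sum_{i=1}^n\int\phi_i\,(b_i-b_{i-1}-e_i+Ke_i)\,d\Gamma .
$$
The minimax theorem of Sion (1958) permits the interchange of supremum and infimum for a separately continuous, separately affine function on two convex sets, one of which is compact. Put $\phi_{n+1}=\zeta$. Using (1) and the fact that $\Delta_i=0$ on $\mathbb H_0$, we find that the maximum equals the infimum over $\phi$ of
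$$
\int_{\mathbb H_m}\phi_1^+a_0\,d\Gamma+\sum_{i=1}^n\int(\phi_{i+1}-\phi_i)^+a_i\,d\Gamma+\sum_{i=1}^n\int_{|h|\ge1}\{\phi_i(h)-\phi_i(h^-)\}^+\Delta_i(h)\,d\Gamma. \tag{19}
$$
Apply $(y-y')^+\ge\int_0^\infty1(y'\le z<y)\,dz$ to every positive part. After dropping nonnegative terms, (19) is at least the integral over $z>0$ of the left side of (15), taken with $G=\{\zeta>z\}$ and $S_h=\{1\le i\le n:\phi_i(h)\le z\}$. By Lemma 3, (19) is at least $v$.

For a maximizer $(b,e)$, let $x_{r_i}=\sum_kK^kb_i$. Then $0\le x_{r_i}\le\sum_kK^ka_i=F_{r_i}$. Moreover, $x_{r_i}-Kx_{r_i}=b_i$ and $x_{r_i}-x_{r_{i-1}}=e_i$. All requirements hold on the grid. ∎

### B.4. Sharpness

Take $\zeta=\pi/2+\arctan B$, and let $x$ be given by Lemma 4. Its increments are dominated by those of $F$. Hence, for almost every $h$, the map $r\mapsto x_r(h)$ extends to the distribution function of a measure on $[\eta,\infty)$ with total mass $x_\infty(h)$. The same is true of $F_r-x_r$, which is nonnegative by (18) and (9). Both are constant in $r$ on $\mathbb H_0$.

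By (18) and (1), Lemma 2 applies with $r_0=\eta$ to $\pi_m(E\times[\eta,r])=\int_Ex_r\,d\Gamma$, and also with $F-x$ in place of $x$. Call the resulting measures $Q'$ and $Q''$. Under $Q'+Q''$, the history $\mathbf J^*$ has its given law and (2) holds for $r\ge\eta$. This specifies $(\mathbf H_r)_{r\ge\eta}$, and $\mathbf H_\eta$ has the same law as under $Q_0$.

Now draw $(\mathbf H_r)_{r<\eta}$ from its conditional law under $Q_0$ given $\mathbf H_\eta$. The event $\{N\ge l,\mathbf J^*_l\in E,R_l\le r\}$ is determined by $\mathbf H_r$, so (2) also holds for $r<\eta$. We have obtained a mechanism $Q$ under which the data have the same law as under $Q_0$.

Under $Q'$, the law of $\mathbf H_\eta$ is $(x_\eta-Kx_\eta)\,d\Gamma$, which is concentrated on $\mathbb H_m$, and the law of $\mathbf J^*$ is $(x_\infty-Kx_\infty)\,d\Gamma$. Therefore
$$
\int_0^\infty Q\{\zeta(\mathbf J^*)>z,\ \mathbf H_\eta\in\mathbb H_m\}\,dz\ \ge\ \int\zeta\,(x_\infty-Kx_\infty)\,d\Gamma\ \ge\ v .
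$$
It follows that (13) is an equality on $\mathbb H_m$ for $G=\{\zeta>z\}$ and almost every $z>0$. It is thus an equality for $G=G_z$ on a dense set of $z$. Taking limits from the right and using (10), we obtain equality for every $z$.

For the lower bound, take $\zeta=\pi/2-\arctan B$. This gives equality in (13) for $G=\{B<z\}$ on a dense set of $z$. Limits from the right give it for every $G_z^c$. ∎

## C. Proof of Theorem 2

Fix $G$. For $s,s'\ge\eta$ in $\mathbb D$, let $\sigma=\min(s,s')$. Applying (12) to $G$ and $G^c$ under any one mechanism gives, almost everywhere,
$$
KW_G(h;\eta,s)+KW_{G^c}(h;\eta,s')\ge KF(h,\sigma)-KF(h,\eta).
$$
Also, $a_G(h,s)+a_{G^c}(h,s')\ge a(h,\sigma)$, whether $\sigma$ is finite or not. Adding the two inequalities yields
$$
\{a_G(h,s)+KW_G(h;\eta,s)\}+\{a_{G^c}(h,s')+KW_{G^c}(h;\eta,s')\}\ \ge\ a(h,\eta)+F(h,\sigma)-F(h,\eta). \tag{20}
$$
By Fubini's theorem, for almost every $h$ this holds with $G=G_z$ for almost every $z$. In particular, $c_{G_z}(h)+c_{G_z^c}(h)\ge a(h,\eta)$. If $\underline V(h)=\overline V(h)$, equality holds for almost every $z$, and the two bounds in (5) coincide.

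Fix such a $z$, and take minimizing sequences $s_k$ and $s'_k$ in (4) for $G_z$ and $G_z^c$. By (20) and the condition on $F$, we have $\min(s_k,s'_k)\to\eta$. One of the sequences therefore has a subsequence converging to $\eta$. Since $a(h,\cdot)$ is right-continuous and $W\ge0$, the corresponding infimum is at least $a(h,\eta)$. Thus one of $c_{G_z}(h)$ and $c_{G_z^c}(h)$ equals $a(h,\eta)$, and the other is zero. ∎

## D. Proof of Theorem 3

The next lemma propagates the usual comparison property of the Skorokhod reflection map through the recursion. It plays a role similar to that of Lemma 3.2 in Nutz and Wang (2022).

**Lemma 5.** *We have $M_\emptyset=0$, $M_{\mathbb H}=F$, and $M_G(\cdot,\infty)=p_G$. If $G\subset G'$, then $Y=M_{G'}-M_G$ is nonnegative and nondecreasing in $r$, and $Y\ge KY$.*

*Proof.* The first three statements follow by substitution and uniqueness.

Let $g$ and $d$ be bounded functions on $\mathbb D$, with $d$ nonnegative and nondecreasing, and put
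$$
y(r)=\inf_{s\ge r}\{g(s)+d(s)\}-\inf_{s\ge r}g(s).
$$
Then $y\ge d$. For $r<r'$, we have $d\le y(r')$ on $[r,r']$, so
$$
\inf_{s\ge r}\{g(s)+d(s)\}\le\min\Big\{\inf_{r\le s\le r'}g(s),\ \inf_{s\ge r'}g(s)\Big\}+y(r').
$$
This says that $y(r)\le y(r')$.

Let $M^k_G$ be the iterates of (7) from zero, and let $Y^k=M^k_{G'}-M^k_G$. Suppose $Y^k$ is nonnegative and nondecreasing, as it is for $k=0$. Apply the preceding observation with $g=a_G+KM^k_G$ and $d=a_{G'}-a_G+KY^k$. It shows that $Y^{k+1}$ is nondecreasing and that $Y^{k+1}\ge KY^k\ge0$. Letting $k\to\infty$ completes the proof. ∎

*Proof of part (i).* Let $w(h,r)=Q(\mathbf J^*\in G,R_m\le r\mid\mathbf J^*_m=h)$. For $s\ge r$,
$$
w(h,r)\le w(h,s)\le a_G(h,s)+Kw(h,s).
$$
By Section A.1, $w\le M_G$. Taking $G=G_z$ and $G=G_z^c$ proves the inequalities.

By Lemma 5, the increments of $M_G(h,\cdot)$ lie between zero and those of $F(h,\cdot)$. It therefore extends to a right-continuous function with limit $p_G(h)$ at infinity. By (10), $M_{G_z}(h,r)$ is right-continuous in $z$, with limits $F(h,r)$ at $-\infty$ and zero at $+\infty$. Lemma 5 also shows that rectangles receive nonnegative mass. Hence there is a kernel $\theta_h$ on $\mathbb R\times[0,\infty)$ with
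$$
\theta_h\{(z,\infty)\times[0,r]\}=M_{G_z}(h,r).
$$

Regard $z$ as an additional baseline covariate, and put $\pi_m(dz,dh,dr)=\theta_h(dz,dr)\Gamma(dh)$ for $h\in\mathbb H_m$. The measure $\pi_0$ is concentrated on $r=0$, because $F$ is constant on $\mathbb H_0$. On sets $(z,z']\times E$, condition (11) is the inequality $Y\ge KY$ of Lemma 5. These sets form a generating semiring, so (11) holds for all Borel sets.

Lemma 2 now gives a law for $(Z,\mathbf J^*,R_0,\dots,R_N)$, where $Z$ is the added covariate. The $(z,h)$-marginal of $\pi_m$ is $\mathbb P\{N\ge m,(B,\mathbf J^*_m)\in\cdot\}$, since $M_G(\cdot,\infty)=p_G$. Subtracting the corresponding identity on $\{N\ge m+1\}$ shows that $(Z,\mathbf J^*)$ has the law of $(B,\mathbf J^*)$. In particular, $Z=B(\mathbf J^*)$ almost surely. Condition (2) holds because $M_{\mathbb H}=F$. The resulting mechanism $Q^+$ attains the upper bound.

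The same construction for $-B$ attains $M_G$ for all $G=\{B<z\}$, and by (10) for all $G=G_z^c$. This is $Q^-$. ∎

*Proof of part (ii).* Let $E_y$ be the set of histories with $\beta(h)>y$ and either $|h|=0$ or $\beta(h^-)\le y$. Since $\beta$ is nondecreasing along histories, $\{\beta(\mathbf H_r)>y\}$ is the disjoint union over $m$ of the events $\{N\ge m,\mathbf J^*_m\in E_y,R_m\le r\}$. By part (i), the probability $Q\{B>z,\beta(\mathbf H_r)>y\}$ is largest under $Q^+$ and smallest under $Q^-$. This holds for $r\in\mathbb D$, and by right-continuity for all $r$. The law of $B$ is fixed, so
$$
\mathbb E_Q(O_r-t)^+=\int_{\mathbb R}Q\{B>z,\ \beta(\mathbf H_r)\le z-t\}\,dz
$$
is smallest under $Q^+$ and largest under $Q^-$ for every $t$. By Lemma 1, the mean of $O_r$ does not depend on $Q$. Ordered stop-loss transforms and equal means imply convex order. ∎

## E. Proof of Theorem 4

Let $\varepsilon_F$ and $\varepsilon_K$ be the two terms of $\varepsilon$. Since $a\ge0$, we have $|\hat a_G-a_G|\le2\varepsilon_F+\varepsilon_K$. The increments of $\hat F$ and $F$ differ by at most $2\varepsilon_F$. Since $0\le\hat W_G\le1$, we also have $|\hat K\hat W_G-K\hat W_G|\le\varepsilon_K$.

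Thus $d=\sup_{r,r'}|\hat W_G-W_G|$ satisfies $d\le4\varepsilon+Kd$, and (9) gives $d\le4\varepsilon\sum_kK^k1$. By (4),
$$
|\hat c_G-c_G|\le2\varepsilon+Kd\le4C\varepsilon
$$
uniformly in $G$. Since $0\le\hat c_G\le\hat a(\cdot,\eta)$,
$$
\Big|\frac{\hat c_G(h)}{\hat a(h,\eta)}-\frac{c_G(h)}{a(h,\eta)}\Big|\le\frac{|\hat c_G(h)-c_G(h)|+|\hat a(h,\eta)-a(h,\eta)|}{a(h,\eta)}\le\frac{6C\varepsilon}{a(h,\eta)} .
$$
Integration over $z\in[0,b]$ proves the claim. ∎
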